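\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\sg}{\textsc{Smoothed Greedy}}

\title{Softmax Greedy without the Order:\\ Lower Bounds for Likelihoods, Gradients, and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax greedy algorithm for monotone submodular maximization is used to learn objectives from example solutions, and Sakaue's framework gives unbiased estimators of the gradients involved. We show how far such methods can go when the examples are unordered sets. We consider a cardinality bound $K$, temperature $\epsilon$, and singleton values at most $1$. Approximating the likelihood of a given set, or finding the sign of its derivative, has value-query complexity $2^{\Theta(K/(1+\epsilon))}$ up to polynomial factors. Our main result covers every learning method, on data drawn from the model itself. When the algorithm's additive approximation loss is at most a small constant times $K$, there are one-parameter instances in which a single output set identifies the parameter, yet learning it takes $2^{\Omega(K/\log K)}$ samples or queries. With the order revealed, one sample and polynomially many queries suffice. If one-way functions exist, a superpolynomial gap also holds for explicit coverage functions at inverse-polynomial temperatures.
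\end{abstract}

\section{Introduction}
Submodular objectives are often fitted to examples of good solutions, such as summaries or sets of purchased products. The underlying problem is
\[
\mathop{\mathrm{maximize}}_{X\subseteq V}\quad f(X,\theta)\qquad\text{subject to}\quad |X|\le K,
\]
where $|V|=n$ and $f(\cdot,\theta)$ is monotone and submodular. Tschiatschek et al.~\cite{tsk} proposed to model the examples as outputs of the greedy algorithm with its argmax replaced by a softmax of temperature $\epsilon$. The probability of an output \emph{sequence} is then a product of $K$ explicit terms. An example is only a \emph{set}, however, and its probability is a sum over $K!$ orders. They approximated this sum heuristically.

Sakaue~\cite{sakaue} gave a general theory of such algorithms under the name \sg. For the softmax, it guarantees an expected value of at least $(1-1/\e)\mathrm{OPT}-\delta K$, where $\delta=\epsilon\ln n$. It also gives an unbiased estimator of the gradient of any expected function of the output. Appendix~A of that paper applies the estimator to learning from sets, both through the likelihood and through losses such as the Hamming distance. Unbiasedness does not bound the amount of sampling required, which leaves two questions:

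\begin{center}\itshape
Can a better estimator differentiate the likelihood of a set efficiently?\\[2pt]
If not, can some other method learn from sets when the model is correct?
\end{center}

The second question is the harder one to answer negatively. A learner need not use the likelihood, and it meets only sets that the algorithm actually produces. Moreover, we want an answer at moderate temperatures. With singleton values at most $1$, the guarantee above becomes informative at $\epsilon\approx1/\ln n$. There, any two candidates have selection probabilities within a polynomial factor, so a hard instance has little control over the order of the picks.

\textbf{Our contribution} is a negative answer to both questions, for the softmax under a cardinality constraint.

\begin{description}
\item[Likelihood and gradient] Approximating the likelihood of a worst-case set, or finding the sign of a large logarithmic derivative, takes $2^{\Theta(K/(1+\epsilon))}$ value queries up to polynomial factors. As $\epsilon\to0$ and $n/K\to\infty$, the lower bound becomes $2^{(1-o(1))K}$, which matches dynamic programming over subsets (Theorem~\ref{thm:lik}).
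\item[Learning from unordered outputs] Whenever $\delta$ is below an absolute constant, we construct instances in which two parameter values give nearly disjoint distributions of output sets. Telling them apart takes $2^{\Omega(K/\log K)}$ samples or value queries (Theorem~\ref{thm:learn}). The bound is unconditional, and its exponent is optimal up to the logarithm. One ordered output and $O(nK)$ queries suffice for the same task.
\item[Explicit coverage functions] If one-way functions exist, no polynomial-time learner succeeds even for explicitly given weighted coverage functions, at temperature $K^{-1/d}$ for any fixed $d$ (Theorem~\ref{thm:cov}).
\end{description}

\subsection{Related work}
The cost of summing over orders is noted in \cite{tsk,sakaue,ou}, and Ou et al.~\cite{ou} adopt a different model. We know of no earlier lower bound for this sum or for the learning problem. For modular objectives, the algorithm is weighted sampling without replacement, and the sum reduces to a one-dimensional integral \cite{kool}.

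Lower bounds for learning or optimizing submodular functions from sampled values \cite{bh,brs} arise because the samples carry too little information. In our setting, both candidate objectives can be queried, and one sample carries enough information. Theorem~\ref{thm:lik} uses a matroid with a hidden set, in the manner of \cite{ghim,sf}.

The closest work to Theorems~\ref{thm:learn} and~\ref{thm:cov} is that of Bogdanov et al.~\cite{bmv}, who show that two given Markov random fields with hidden nodes can be hard to distinguish from samples. Cryptographic hardness of learning distributions goes back to \cite{kearns}. Here the membership of every element is observed, and the sampler is a fixed greedy procedure.

We use several known ideas: simulating circuits by greedy algorithms \cite{cook}, protecting noisy computation by repeated decoding \cite{vn,spielman}, and adding a strictly submodular term to enforce submodularity \cite{ib}. The main new step is to make \sg\ encode nearly $K$ random bits and then erase them, using a submodular function whose marginal gains span only $O(\epsilon\log K)$.

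\subsection{Notation and definition}
We write $f_S(u)=f(S\cup\{u\})-f(S)$. A function is normalized if $f(\emptyset)=0$, monotone if all $f_S(u)\ge0$, and submodular if $f_S(u)$ is non-increasing in $S\not\ni u$. A \emph{linear family} is
\[
f(\cdot,\theta)=(1-\theta)f^{(0)}+\theta f^{(1)},\qquad\theta\in[0,1],
\]
where $f^{(0)},f^{(1)}$ are normalized, monotone, and submodular, with singleton values at most $1$. A \emph{query} at any $Y\subseteq V$ returns $f^{(0)}(Y)$ and $f^{(1)}(Y)$. It thus reveals $f(Y,\theta)$ and its derivative for every $\theta$.

Throughout, \sg\ means the entropy-regularized algorithm of \cite{sakaue}. Starting from $S=\emptyset$, it performs $K$ steps, each adding $u\notin S$ with probability
\[
p(u\mid S,\theta)\propto\exp\bigl(f_S(u,\theta)/\epsilon\bigr).
\]
Let $p(\sigma,\theta)$ be the probability of a sequence $\sigma$. The \emph{likelihood} $P(X,\theta)$ of a $K$-set $X$ is the sum of $p(\sigma,\theta)$ over all orders $\sigma$ of $X$. We write $\TV$ for total variation distance.

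\section{Likelihood and gradient estimation}
We begin with two elementary algorithms. The first is the usual recursion over subsets \cite{hk}.

\begin{prop}\label{prop:upper}
For any linear family, $P(X,\theta)$ and $\partial_\theta\ln P(X,\theta)$ can be computed exactly with $O(n2^K)$ queries. For $\xi\in(0,1/2)$, with $O(nK\e^{4K/\epsilon}/\xi^2)$ queries they can be estimated with probability $2/3$, to relative error $\xi$ and additive error $O(\xi K/\epsilon)$, respectively.
\end{prop}
\begin{proof}
For $Y\subseteq X$, let $P(Y,\theta)$ be the probability that the first $|Y|$ picks form $Y$. Evaluate and differentiate the recursion
\[
P(Y,\theta)=\sum_{u\in Y}P(Y\setminus\{u\},\theta)\,p(u\mid Y\setminus\{u\},\theta).
\]
For the second claim, marginal gains lie in $[0,1]$. Hence the probabilities of two orders differ by a factor at most $\e^{2K/\epsilon}$, and $|\partial_\theta\ln p(\sigma,\theta)|\le2K/\epsilon$. Average $K!\,p(\sigma,\theta)$ and its derivative over $O(\e^{4K/\epsilon}/\xi^2)$ uniform orders, and apply Chebyshev's inequality.
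\end{proof}

The better of these algorithms is optimal up to the constant in the exponent. All remaining proofs are in the appendix.

\begin{thm}\label{thm:lik}
Let $K$ be a multiple of $4$ and let $\tau=\frac{K}{640(1+\epsilon)}\ge1$. Consider the following tasks for a given set $X$:
\begin{enumerate}
\item[(a)] approximate $P(X,1/2)$ within a factor $\e^\tau$;
\item[(b)] find the sign of $\partial_\theta\ln P(X,1/2)$, given that its absolute value is at least $\tau$.
\end{enumerate}
A randomized algorithm that solves either task with probability $2/3$ on all linear families with $n\le4K$ makes at least $2^\tau$ queries in the worst case.

Moreover, for every $\eta>0$ there are $\epsilon_0,C_0>0$ such that, for $\epsilon\le\epsilon_0$ and large $K$, solving either task on all families with $n\le C_0K$ takes $2^{(1-\eta)K}$ queries.
\end{thm}

The hard instances hide a subset of $X$ that makes every element outside $X$ useless. Orders that finish this subset early are rare, but they dominate the likelihood. The bound remains superpolynomial for all $\epsilon=o(K/\log K)$, including temperatures at which each step is almost uniform.

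\section{Learning from unordered outputs}
The set in Theorem~\ref{thm:lik} is an unlikely output, so that theorem does not rule out learning from genuine data. We therefore consider the simplest correctly specified learning problem. A parameter $\theta\in\{0,1\}$ is chosen uniformly. The learner receives independent samples from $P(\cdot,\theta)$, may query the family, and must guess $\theta$.

\begin{thm}\label{thm:learn}
There are constants $c,\delta_0>0$ such that the following holds for infinitely many $K$, with some $n\le2K$. For every $\epsilon>0$ with $\epsilon\ln n\le\delta_0$, there is a distribution over linear families such that:
\begin{enumerate}
\item[(i)] every family in its support has $\TV(P(\cdot,0),P(\cdot,1))=1-o(1)$ as $K\to\infty$;
\item[(ii)] any learner using at most $2^{cK/\ln K}$ samples and at most $2^{cK/\ln K}$ queries is correct with probability at most $\frac12+2^{-cK/\ln K}$.
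\end{enumerate}
The statement also holds with $\epsilon K^2\le\delta_0$ as the temperature condition and $K$ in place of $K/\ln K$.
\end{thm}

By (i), the likelihood-ratio test on one sample is correct with probability $1-o(1)$. It costs $O(n2^K)$ queries by Proposition~\ref{prop:upper}. Revealing the order can only increase the total variation distance, and it reduces the cost of the test to $O(nK)$. The instances have $\mathrm{OPT}\ge K/2$, so the loss $\delta K$ in the guarantee of \cite{sakaue} is at most $2\delta_0\mathrm{OPT}$.

\begin{proof}[Proof sketch]
We group the elements into pairs called wires. The first element picked from a wire stores a bit, and picking the second erases it. The algorithm first draws a seed $x$ of $r$ bits. It later writes a noisy copy of $h_\theta(x)$ on the output wires, where $h_0,h_1$ are random functions with well-separated ranges. Finally it erases every other wire. The output set determines $\theta$, but the learner must find a preimage under $h_\theta$ to see this.

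The difficulty is that flipping one seed bit changes $\Omega(r)$ output bits. Writing the output directly from the seed would need marginal gains of at least order $\epsilon r$. We instead re-encode the seed in $\log_2r$ stages. Each stage decodes two codewords and writes one codeword for their joint message. Since many elements must change before a decoded message changes, each element has bounded influence. A stage uses only $O(\epsilon)$ of the available range of marginal gains. A constant fraction of its picks are early, late, or wrong, and the next stage corrects them. Linearity of the codes gives an exact symmetry, which shows that the final set hides the seed.
\end{proof}

\paragraph{Explicit coverage functions}
In a weighted coverage function, each element covers some weighted items, and the value of a set is the weight that it covers. At lower temperatures, the erasure idea works within this class.

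\begin{thm}\label{thm:cov}
Assume that one-way functions exist, and fix an integer $d\ge1$. There is a polynomial-time constructible sequence of linear families of weighted coverage functions, with each item covered by at most two elements, such that at $\epsilon=K^{-1/d}$:
\begin{enumerate}
\item[(i)] $\TV(P(\cdot,0),P(\cdot,1))\ge1-K^{-\omega(1)}$;
\item[(ii)] any polynomial-time learner, given both coverage functions explicitly and polynomially many samples, is correct with probability at most $\frac12+K^{-\omega(1)}$.
\end{enumerate}
\end{thm}

The assumption is necessary. The two distributions can be sampled efficiently up to negligible error. By Goldreich~\cite{goldreich}, efficiently samplable distributions that are statistically far apart but computationally indistinguishable yield pseudorandom generators, and hence one-way functions.

\section{Applications}
We apply the bounds to three uses of the framework of \cite{sakaue}.

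\paragraph{Unbiased likelihood gradients}
Suppose that an unbiased estimator of $\partial_\theta P(X,1/2)$ uses $q$ queries and has variance at most $v\,(\partial_\theta P(X,1/2))^2$ on the instances of Theorem~\ref{thm:lik}(b). Averaging $\lfloor3v\rfloor+1$ copies finds the sign with probability $2/3$. Therefore $q(3v+1)\ge2^\tau$. When $\epsilon=o(K/\log K)$, no variance reduction can make both the cost and the relative variance polynomial.

\paragraph{Training with other losses}
One may replace the likelihood with a per-step loss \cite{powers}, or with a distance between an example and a sampled output \cite{sakaue}. Theorem~\ref{thm:learn} applies regardless of the loss and the optimizer. On its instances, no such method recovers the parameter with polynomially many examples and queries.

\paragraph{Sensitivity analysis}
Let $Q(X)\in[0,1]$ be a statistic computed with polynomially many queries, and let
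\[
\Delta=\int_0^1\partial_\theta\,\E_{X\sim P(\cdot,\theta)}[Q(X)]\,\mathrm d\theta.
\]
Given a sample $X$, a learner can simulate $X_i\sim P(\cdot,i)$ for $i=0,1$ and guess $1$ with probability $\frac12+\frac12Q(X)(Q(X_1)-Q(X_0))$. It is correct with probability $\frac12+\frac14\Delta^2$. Hence $\E[\Delta^2]\le4\cdot2^{-cK/\ln K}$ over the families of Theorem~\ref{thm:learn}. The output distribution changes almost completely between the endpoints, while the net change in any such statistic is negligible.

\section*{Broader Impact}
Our results give a reason to record the order in which items are chosen when collecting training examples. They are worst-case results and do not predict failure on natural data. They also leave the approximation and unbiasedness guarantees of \cite{sakaue} intact. We have not treated other regularizers. We also leave open whether the logarithm in Theorem~\ref{thm:learn} can be removed at $\epsilon=\Theta(1/\log n)$.

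\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Proof of Theorem \ref{thm:lik}}

\paragraph{Instances}
We use integers $1\le a\le b<s\le K$ and a real $0<\beta\le1/(4\epsilon)$, all chosen at the end. Put $j=s-b$ and $\mu=j/(16K)$. The parameters will satisfy
\begin{equation}\label{eq:param}
\binom ba\Big/\binom Ka\ge\e^{-\beta j/4}.
\end{equation}
Let $V$ be the disjoint union of $X$ and $U$, where $|U|=m=\lceil\e^\beta\rceil K$. For $H\subseteq X$ of size $a$, define
\begin{align*}
\rho(Y)&=\min\bigl\{s,\ |Y\cap X|+\ind[Y\cap U\ne\emptyset]\bigr\},\\
\rho^H(Y)&=\min\bigl\{s,\ |Y\cap X|+\ind[Y\cap U\ne\emptyset,\ H\not\subseteq Y]\bigr\}.
\end{align*}
Both are truncated matroid rank functions in which $U$ is a parallel class. In the second, $H\cup\{u\}$ is a circuit for each $u\in U$. The \emph{planted} family is
\[
f(Y,\theta)=2\beta\epsilon\bigl((1-\theta)\rho(Y)+\theta\rho^H(Y)+\theta\mu|Y\cap U|\bigr).
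\]
The \emph{null} family has $\rho$ in place of $\rho^H$. Singleton values are at most $2\beta\epsilon(1+\mu)\le1$, so both are linear families.

\paragraph{Likelihoods}
Let $\sigma$ be an order of $X$ with prefixes $S_0,\dots,S_{K-1}$. Put $I_k=\ind[H\subseteq S_k,\ k<s]$ in the planted family and $I_k=0$ in the null family. At $S_k$, the marginal gain of an element of $U$ minus that of a remaining element of $X$ equals $2\beta\epsilon\theta(\mu-I_k)$. Thus
\begin{equation}\label{eq:psigma}
p(\sigma,\theta)=\prod_{k=0}^{K-1}\bigl(K-k+m\e^{2\beta\theta(\mu-I_k)}\bigr)^{-1}.
\end{equation}
Fix $\theta=1/2$. Our choice of $m$ gives
\[
\pi_k(z):=\frac{m\e^z}{K-k+m\e^z}\in[1/2,1]\qquad\text{for all }z\ge-\beta.
\]
Let $W(\sigma)$ be the planted probability of $\sigma$ divided by its null probability, and let $J=\sum_kI_k$. Then
\[
\ln W=\sum_kI_k\int_{\beta(\mu-1)}^{\beta\mu}\pi_k(z)\,\mathrm dz\in[\beta J/2,\ \beta J].
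\]
All orders have the same null probability, so the ratio of the two likelihoods is $\E[W]$ for a uniform order. The event $H\subseteq S_b$ implies $J\ge j$, and its probability is the left side of \eqref{eq:param}. Hence $\E[W]\ge\e^{\beta j/4}$.

\paragraph{Derivatives}
Let $\nu$ be the law of the order given that the output set is $X$. From \eqref{eq:psigma},
\[
\partial_\theta\ln P(X,1/2)=2\beta\,\E_\nu\Bigl[\sum_k\pi_k\bigl(\beta(\mu-I_k)\bigr)(I_k-\mu)\Bigr].
\]
In the null family, this is at most $-\beta\mu K=-\beta j/16$. In the planted family, $\nu$ is proportional to $W$. Non-negativity of its relative entropy from the uniform law gives
\[
\beta\,\E_\nu[J]\ge\E_\nu[\ln W]\ge\ln\E[W]\ge\beta j/4.
\]
The derivative is therefore at least $2\beta(j/8-\mu K)=\beta j/8$. If $\beta j\ge16\tau$, either task distinguishes the null family from every planted family.

\paragraph{Queries}
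We have $\rho^H(Y)\ne\rho(Y)$ only if $H\subseteq Y$ and $|Y\cap X|<s$. For a fixed $Y$ and uniform $H$, this has probability at most $\zeta=\binom sa/\binom Ka$. Follow the algorithm on the null family. If it makes at most $q$ queries, its execution on a random planted family differs with probability at most $q\zeta$. Success probability $2/3$ therefore requires $q\ge1/(3\zeta)$.

For the first claim, take
\[
\beta=\min\{1,1/(4\epsilon)\},\qquad b=j=K/4,\qquad a=\lfloor\beta K/40\rfloor.
\]
Then $n\le4K$. The left side of \eqref{eq:param} is at least $((b-a)/K)^a\ge8^{-a}\ge\e^{-\beta K/16}$, as required. Since $\beta K\ge160\tau$, we have $\beta j\ge16\tau$ and $a\ge4\tau-1\ge\tau+2$. Finally, $\zeta\le2^{-a}$ gives $q\ge2^\tau$.

For the second claim, take a small constant $\gamma>0$ and
\[
a=b=K/2,\qquad j=\lceil\gamma K\rceil,\qquad\beta=3/\gamma.
\]
These are admissible for $\epsilon\le\epsilon_0=\gamma/12$ and $C_0=1+\lceil\e^\beta\rceil$. We have $\beta j\ge3K\ge16\tau$, and \eqref{eq:param} holds because $2^{-K}\ge\e^{-3K/4}$. Also $\zeta\le(K+1)\binom Kj2^{-K}$. This gives $q\ge2^{(1-\eta)K}$ for small $\gamma$ and large $K$. \qed

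\section{Proof of Theorem \ref{thm:learn}}
Let $D$ be a large integer and $r=2^D$. The constants below are fixed in the order $c_1,\xi,g,C$. None depends on $D$, and $C\ge17$ is an integer.

\subsection{Construction}

\paragraph{Wires and codes}
A \emph{wire} $w$ consists of two elements $w^0,w^1$. It is \emph{empty}, \emph{single}, or \emph{full} in $Y$ if $Y$ contains zero, one, or two of them. Put
\[
y_w(Y)=\ind[w^0\in Y]-\ind[w^1\in Y].
\]
Take a complete binary tree with leaves $1,\dots,r$. The ground set consists of the following wires.
\begin{itemize}
\item Each leaf has one \emph{seed} wire.
\item Each node $a$ of height $j\in\{0,\dots,D\}$ has a block $B_a$ of $L_j=C(D+2^j)$ wires, said to have \emph{level} $j$.
\item An extra node $\out$, whose only child is the root, has a block $B_\out$ of $L_D$ \emph{output} wires of level $D+1$.
\end{itemize}
All non-output wires, including the seeds, are called \emph{inner}. Set
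\[
K=2\cdot\#\{\text{inner wires}\}+\#\{\text{output wires}\}.
\]
Then $n\le2K$ and $K=\Theta(D2^D)$. Thus $r=\Theta(K/\ln K)$ and $D=\Theta(\ln n)$.

For $x\in\Ft^r$, let $x_a$ be its restriction to the leaves below $a$. For each node $a$ of height $j$, fix a linear map $E_a:\Ft^{2^j}\to\Ft^{B_a}$ under which distinct messages have images differing in at least a quarter of the positions. At a leaf, use the repetition code. Elsewhere, a random linear map works with positive probability, since $2^{2^j}\e^{-L_j/8}<1$. Let $E_\out=h$ be an arbitrary function from $\Ft^r$ to $\Ft^{B_\out}$. For a vector $y$ with entries in $[-1,1]$, define the score
\[
s_a(x_a,y)=\frac1{|B_a|}\sum_{w\in B_a}(-1)^{E_a(x_a)_w}y_w .
\]
Two words differing in at least a quarter of the positions have scores summing to at most $3/2$. Hence, in an inner block, at most one message has score above $3/4$.

\paragraph{Gates}
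Fix a twice continuously differentiable $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. For a non-leaf node $a$, including $\out$, define
\[
G_a(y)=4|B_a|\sum_{x_a}s_a(x_a,y)\prod_{b\text{ child of }a}\chi\bigl(s_b(x_b,y)\bigr).
\]
At each $y$, all summands but at most one vanish together with their first two derivatives. Each child block has size between $|B_a|/2$ and $|B_a|$, and each partial derivative of $s_b$ has absolute value at most $1/|B_b|$. The product rule thus gives a constant $c_1\ge4$, depending only on $\chi$, such that
\begin{gather}
|\partial_wG_a|\le c_1,\qquad|\partial_w\partial_{w'}G_a|\le c_1/|B_a|\qquad\text{for all }w,w',\label{eq:deriv}\\
|\partial_wG_a|\le\frac{c_1}{|B_a|}\sum_{w'\in B_a}|y_{w'}|\qquad\text{for $w$ in a child block.}\label{eq:back}
\end{gather}
Write $G_a(Y)=G_a(y(Y))$. Let $N_a(Y)\le6|B_a|$ count the elements of $Y$ in $B_a$ and its child blocks, and put
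\[
R_a(Y)=\frac{c_1}{|B_a|}\binom{N_a(Y)}2.
\]
The map $y$ is linear in the indicator vector and sends $[0,1]^V$ to vectors with entries in $[-1,1]$. So \eqref{eq:deriv} also bounds the first and second differences of the set function $G_a$. It follows that $G_a-R_a$ is submodular, with marginal gains at most $7c_1$ in absolute value.

For a leaf $a$ with seed wire $w_a$, define
\[
G_a=4\,y_{w_a}\sum_{w\in B_a}y_w,\qquad R_a(Y)=4\,|Y\cap w_a|\sum_{w\in B_a}|Y\cap w|.
\]
The only nonzero second differences are between a seed element and a block element. They are $\pm4$ for $G_a$ and $4$ for $R_a$, so $G_a-R_a$ is again submodular. Its marginal gains have absolute value at most $12$ for block elements and $12L_0$ for seed elements.

A non-seed element occurs in at most two gates. Its marginal gain in $\sum_a(G_a-R_a)$ therefore has absolute value at most $c_2:=14c_1$. Set $\xi=\min\{1/128,1/c_1\}$, and choose $g$ so that $2\e^{c_2-g/2}\le\xi$.

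\paragraph{Objective}
Give an element of level $j$ the offset $\omega(u)=-gj$, and give a seed element the offset $\omega(u)=12L_0+g+D$. Let $\Lambda=O(D)$ bound the absolute marginal gains of $\sum_{u\in Y}\omega(u)+\sum_a(G_a-R_a)$, for every $h$. Put
\[
M=2\Lambda+g(D+2)+\ln(nK^2),\qquad A=2M+\Lambda,
\]
and define
\begin{equation}\label{eq:F}
\begin{aligned}
F^h(Y)={}&\sum_{u\in Y}\bigl(A+\omega(u)\bigr)+\sum_a\bigl(G_a(Y)-R_a(Y)\bigr)\\
&-M\cdot\#\{\text{full inner wires}\}-2M\cdot\#\{\text{full output wires}\}.
\end{aligned}
\end{equation}
This function is normalized and submodular. Its marginal gains lie in $[0,2M+2\Lambda]$, and $2M+2\Lambda=O(\ln n)$. Given $h_0,h_1$, set
\[
f^{(i)}(Y)=|Y|/2+\epsilon F^{h_i}(Y),\qquad i=0,1.
\]
For a small enough $\delta_0$, these define a linear family with $\mathrm{OPT}\ge K/2$ whenever $\epsilon\ln n\le\delta_0$. At $\theta=i$, the algorithm picks $u$ with probability proportional to $\exp(F^{h_i}_S(u))$. We call this a \emph{run with} $h_i$.

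\subsection{The output identifies the parameter}

\begin{lem}\label{lem:erase}
Let $X$ be the output of a run with any $h$, and let $m(X)$ count its single inner wires. With probability at least $1-1/K$, no output wire is full in $X$. Moreover, $\E[2^{m(X)}]\le2$.
\end{lem}
\begin{proof}
While $|S|<K$, some available element is inner or belongs to an empty output wire. Its marginal gain is at least $A-\Lambda-M$. An element that would fill an output wire has gain at most $A+\Lambda-2M$. Each step therefore fills an output wire with conditional probability at most $n\e^{2\Lambda-M}\le K^{-2}$. This proves the first claim.

Since $|X|=K$, the number of inner elements missing from $X$ is at most the number of full output wires. Hence $\E[2^{m(X)}]\le(1+K^{-2})^K\le2$.
\end{proof}

\begin{lem}\label{lem:correct}
For a large enough constant $C$, with probability $1-o(1)$ uniformly in $h$, the output satisfies $s_\out(x,y(X))\ge7/8$ for some $x\in\Ft^r$.
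\end{lem}
\begin{proof}
Let each missing element arrive in continuous time at rate $\exp(F^h_S(u)-A)$, where $S$ is the current set. The first $K$ arrivals form a run with $h$. To realize this process, give each element an independent unit Poisson process on $[0,\infty)^2$. The element arrives at its first point $(t,z)$ whose height $z$ is below its rate just before time $t$.

Put $t_j=\e^{g(j+1/2)}$. A wire of level $j$ is \emph{early} if it is nonempty at time $t_{j-1}$, and \emph{late} if it is empty at time $t_j$. The first arrival on a wire is a \emph{mistake} if its marginal gain is at least $4$ below that of the other element. We first show that the following events hold together with probability $1-o(1)$.

\begin{enumerate}
\item \emph{Every seed wire is nonempty at time $t_{-1}$.} An empty seed wire has total rate at least $2\e^{g+D}$. The failure probability is at most $r\exp(-2\e^D)$.

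\item \emph{No wire is full at time $t_{D+1}$.} A second element has rate at most $\e^{\Lambda-M}$. The failure probability is at most $n\e^{\Lambda-M}t_{D+1}\le K^{-2}$.

\item \emph{In each block, the early wires and the late wires each form at most a $2\xi$ fraction.} While a wire of level $j$ is empty, its elements have rates in $[\e^{-gj-c_2},\e^{-gj+c_2}]$. Being early requires one of its two Poisson processes to have a point in $[0,t_{j-1}]\times[0,\e^{-gj+c_2}]$. Being late requires both to have no point in $[0,t_j]\times[0,\e^{-gj-c_2}]$. These necessary events have probabilities at most
\[
2\e^{c_2-g/2}\le\xi\qquad\text{and}\qquad\exp(-2\e^{g/2-c_2})\le\xi,
\]
and they are independent across wires. Hoeffding's inequality bounds the failure probability for $B_a$ by $2\exp(-2\xi^2|B_a|)$.

\item \emph{In each block, at most a $1/32$ fraction of the first arrivals are mistakes.} Given the past and which empty wire receives the next arrival, a mistake has probability at most $1/(1+\e^4)<1/50$. The count is thus dominated by a binomial variable, and the failure probability for $B_a$ is $\exp(-\Omega(|B_a|))$.
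\end{enumerate}
There are $2^{D+1}$ blocks, each of size at least $CD$. A large enough $C$ makes the total failure probability in items 3 and 4 tend to zero.

Assume these events, and let $x_i$ be the superscript of the first element on the $i$-th seed wire. Call $w\in B_a$ \emph{correct} if its first element has superscript $E_a(x_a)_w$. We prove by induction on $j$ that at least $15/16$ of the wires in each block of level $j$ are nonempty and correct at time $t_j$. By item 2, this implies $s_a(x_a,y)\ge7/8$ throughout $[t_j,t_{D+1}]$.

Consider a wire $w\in B_a$ of level $j$ whose first arrival is in $(t_{j-1},t_j]$. We compare the marginal gains of its two elements just before this arrival.
\begin{itemize}
\item If $a$ is a leaf, its seed wire is single. Otherwise, every child satisfies $\chi(s_b(x_b,y))=1$ by induction. In both cases, $G_a$ favors the correct element by exactly $8$.
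\item If $a$ has a parent, at most a $2\xi$ fraction of the parent's wires are nonempty. By \eqref{eq:back}, the parent's gate changes the comparison by at most $4c_1\xi\le4$.
\item All other terms of \eqref{eq:F} treat the two elements equally.
\end{itemize}
So $w$ is correct unless its first arrival is a mistake. The fraction of wires that are early, late, or mistaken is at most $4\xi+1/32\le1/16$. This completes the induction.

By item 2, fewer than $K$ elements have arrived at time $t_{D+1}$, so they all belong to $X$. By Lemma~\ref{lem:erase}, with probability $1-o(1)$ no output wire is full in $X$. The correct output wires then give $s_\out(x,y(X))\ge7/8$.
\end{proof}

Call $(h_0,h_1)$ \emph{separated} if $h_0(x)$ and $h_1(x')$ differ in at least a quarter of the positions for all $x,x'$. Independent uniform functions fail to be separated with probability at most $4^r\e^{-L_D/8}\le2^{-r}$. Our distribution over families is uniform over separated pairs. For such a pair, no set has score at least $7/8$ with a word from each range. Lemma~\ref{lem:correct} therefore proves part (i).

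\subsection{The output hides the seed}
Evaluating $F^h(Y)$ requires at most one value of $h$. It is the value at the unique message whose score in the root block exceeds $3/4$, if there is one. This point depends only on $Y$. A run evaluates at most $nK$ nonempty sets, so it reads $h$ on a set $T\subseteq\Ft^r$ with $|T|\le nK$.

\begin{lem}\label{lem:hide}
For a run with uniformly random $h$, we have $\Pr[x\in T]\le nK2^{-r}$ for every $x$, and
\[
\E_X\Bigl[\max_x\Pr[x\in T\mid X]\Bigr]\le2nK2^{-r}.
\]
\end{lem}
\begin{proof}
For $z\in\Ft^r$, define a permutation $\phi_z$ of $V$ as follows. It swaps the elements of the $i$-th seed wire if $z_i=1$. It swaps those of an inner wire $w\in B_a$ if $E_a(z_a)_w=1$. It fixes all output elements. By linearity, every inner block satisfies
\[
s_a\bigl(x_a+z_a,y(\phi_zY)\bigr)=s_a\bigl(x_a,y(Y)\bigr).
\]
Thus all terms of \eqref{eq:F} except $G_\out$ are invariant under $\phi_z$, and
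\[
F^{h(\cdot+z)}(\phi_zY)=F^h(Y).
\]
Since $h(\cdot+z)$ is also uniform, $(\phi_zX,T+z)$ has the same law as $(X,T)$. In particular, $\Pr[x\in T]$ does not depend on $x$, which gives the first bound.

For a fixed $X$, the condition $\phi_zX=X$ imposes one homogeneous linear equation on $z$ for each single inner wire. Its solutions form a subspace of dimension at least $r-m(X)$. The function $x\mapsto\Pr[x\in T\mid X]$ is constant on cosets of this subspace, and its sum is at most $nK$. It is therefore at most $nK2^{m(X)-r}$. Lemma~\ref{lem:erase} finishes the proof.
\end{proof}

We now prove part (ii) by a standard lazy-sampling argument \cite{br}. First let $h_0,h_1$ be independent and uniform. Consider a learner with $N$ samples and $q$ queries. We may let each query reveal $h_0(x)$ and $h_1(x)$ at a point $x$ of its choice, since this suffices to answer a value query.

In an \emph{ideal} experiment, the $i$-th sample $X_i$ is generated with its own fresh uniform function, which is read on a set $T_i$. The learner still queries $h_0,h_1$. Its view is independent of $\theta$, so it succeeds with probability $1/2$.

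To couple this with the real experiment, define each value of $h_\theta$ when it is first read, taking it from the function that the same reader uses in the ideal experiment. The two experiments agree unless, in the ideal one, two sets $T_i$ intersect or the learner queries a point of some $T_i$.

By Lemma~\ref{lem:hide}, the first event has probability at most $N^2(nK)^22^{-r}$. For the second, condition on all the samples, on $h_0,h_1$, and on the learner's coins. This fixes the queries, while $T_i$ retains its conditional law given $X_i$. Lemma~\ref{lem:hide} bounds the probability by $2qNnK2^{-r}$.

Conditioning on separation changes any probability by at most $2^{-r}$. The success probability is thus at most
\[
\tfrac12+\bigl(N^2n^2K^2+2qNnK+1\bigr)2^{-r}.
\]
For $N,q\le2^{r/4}$ and large $r$, this is at most $\frac12+2^{-r/4}$. Since $r=\Theta(K/\ln K)$, part (ii) follows.

\subsection{Removing the logarithm at low temperature}
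For the last statement of the theorem, keep only the $r$ seed wires and $L=17r$ output wires. Then $K=19r$. If all seed wires are single and their elements spell $x$, let
\[
G(Y)=4\sum_{w\in B_\out}(-1)^{h(x)_w}y_w(Y).
\]
Otherwise let $G(Y)=0$. Its first and second differences are at most $8L$ and $16L$ in absolute value. Hence $G-R$ is submodular for $R(Y)=16L\binom{|Y|}2$. The term $R$ shifts all marginal gains at a step equally, so it does not affect a run.

Use this single gate in \eqref{eq:F}. Give seed elements the offset $16L+\ln(nK^2)$ and output elements the offset $0$, and set
\[
\Lambda=24L+\ln(nK^2),\qquad M=2\Lambda+\ln(nK^2),\qquad A=2M+\Lambda+16Ln.
\]
The marginal gains are non-negative and $O(K^2)$, so we obtain a linear family when $\epsilon K^2\le\delta_0$.

With probability at least $1-1/K$, a run takes one element from each seed wire, then one from each output wire, and then the remaining seed elements. Indeed, at each step, any other kind of element has a gain lower by at least $\ln(nK^2)$. Each output pick in this schedule agrees with $h(x)$ with conditional probability $1/(1+\e^{-8})$. This gives Lemma~\ref{lem:correct}. Lemmas~\ref{lem:erase} and~\ref{lem:hide}, the separation estimate, and the coupling apply as before, now with $r=K/19$. \qed

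\section{Proof of Theorem \ref{thm:cov}}
By \cite{hill}, one-way functions yield a polynomial-time map $\Gamma:\{0,1\}^t\to\{0,1\}^{2t}$ whose value on a uniform input is computationally indistinguishable from uniform. By a hybrid argument, this also holds for polynomially many independent samples.

Take a circuit for $\Gamma$ with $N=\mathrm{poly}(t)$ wires, numbered $1,\dots,N$ in topological order. Each wire is a \emph{coin} or a NAND gate with two earlier, possibly equal, inputs. The last $2t$ wires are the outputs and feed no gate; the others are inner. Call this circuit $1$. Circuit $0$ is obtained by turning each output wire into a coin.

For either circuit, create elements $i^0,i^1$ for every wire $i$. Put $M=10Nt$ and introduce the following items.
\begin{itemize}
\item For each gate $i$, each of its two inputs $a$, and each $b\in\{0,1\}$, an item of weight $t$ is covered by $i^b$ and $a^b$.
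\item For each wire $i$, an item is covered by $i^0$ and $i^1$. Its weight is $M$ for an inner wire and $2M$ for an output wire.
\item Each element $i^b$ has a private item that brings its singleton value to
\[
3M-4ti+t\cdot\ind[i\text{ is a gate and }b=1].
\]
\end{itemize}
The gate items covered by one element weigh at most $2Nt$ in total, so the private weights are non-negative. Let $K=(3M)^d$. Add padding elements, each with a private item of weight $3M$, until
\[
K=\#\{\text{padding elements}\}+2\cdot\#\{\text{inner wires}\}+2t.
\]
Multiply all weights by $\epsilon=1/(3M)=K^{-1/d}$. The two circuits give functions $f^{(0)},f^{(1)}$ on the same ground set, with singleton values at most $1$. Below, gains are measured before this scaling.

The intended run has three phases.
\begin{enumerate}
\item It takes all padding elements. They have gain $3M$, and all others have gain at most $3M-3t$.
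\item It takes one element from each wire in order. At a coin $i$, both elements have gain $3M-4ti$. At a gate with $z$ inputs equal to $0$, the gain of $i^1$ minus that of $i^0$ is $t(2z-1)$. The NAND value thus wins by at least $t$, and its gain is at least $3M-4ti$. Later wires have gain at most $3M-4ti-3t$, and second elements have gain at most $2M$.
\item It fills the inner wires in any order. Their remaining elements have gain at least $3M-4tN-M-2Nt=1.4M$. The remaining output elements have gain at most $M$.
\end{enumerate}
At each step, the intended choices beat all others by at least $t$. The actual run can therefore be coupled to an intended run with fair coins, with failure probability at most $nK\e^{-t}=K^{-\omega(1)}$.

The intended output consists of a fixed set together with the elements spelling the circuit's output. This string is uniform for $\theta=0$, and it is the value of $\Gamma$ at a uniform input for $\theta=1$. The range of $\Gamma$ has density at most $2^{-t}$, which proves (i). A learner violating (ii) would distinguish polynomially many values of $\Gamma$ from uniform strings, a contradiction. \qed

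\end{document}
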